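\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{times}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\Ascr}{\mathscr{A}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Wscr}{\mathscr{W}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of Embodied Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mont\'ufar, Ghazi-Zahedi, and Ay showed that a conditional restricted Boltzmann machine with $|\Scal|+d-1$ hidden units can approximate every behavior of an embodied agent with $|\Scal|$ relevant sensor states and embodied behavior dimension $d$. Their proof combines the face structure of the policy polytope with an approximation theorem for joint distributions of small support. We give a short, self-contained proof of the same bound that needs neither ingredient. Before a policy is normalized, its behavior can be prescribed by $|\Scal|+d-1$ homogeneous linear equations, and one hidden unit per equation suffices. The proof also shows that the output biases can be set to zero and that all interaction weights can have the same absolute value.
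\end{abstract}

\section{Introduction}

A controller acts on the world through a body, and many differences between control policies are lost on the way. The principle of cheap design in embodied artificial intelligence suggests exploiting this in order to keep controllers small \citep{PB}. \citet{Cheap} turned the principle into a theorem about conditional restricted Boltzmann machines (CRBMs). Approximating all policies takes exponentially many hidden units. In contrast, their main result (Theorem~2 in that paper) says that all \emph{behaviors} can be approximated with $|\Scal|+d-1$ hidden units, where $\Scal$ is the set of relevant sensor states and $d$ is the dimension of the set of behaviors.

The aim of this article is to prove that result as directly as possible. The original proof first replaces a policy by an equivalent one with few non-zero entries. It then invokes the fact that a restricted Boltzmann machine (RBM) with $m$ hidden units approximates every distribution supported on $m+1$ points \citep{MA}. Later accounts also go through sparse policies; see \citet[Section~4.2]{CRBM} and \citet[Section~5]{POMDP}. The support theorem has been generalized and reproved \citep{MRA,MM}, and the shortest proof that we know is that of \citet[Theorem~3]{M14}.

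Our observation is that sparse policies are an inconvenient target. A hidden unit contributes a factor larger than one to the unnormalized policy. The arrays that are easiest to produce therefore have mostly \emph{ones} as entries, rather than mostly zeros. We look for such an array from the start. This is a homogeneous linear problem with $|\Scal|+d-1$ equations, and the network can be read off from its solution.

The two devices that we use are classical. One is the elimination step behind Carath\'eodory's theorem \citep{Car} and the basic solutions of linear programming. Carath\'eodory's theorem has also been used to discard hidden units of feedforward networks \citep[see, e.g.,][]{WLP}. The other is a hidden unit that raises the weight of a single visible state \citep{FH,LB}; products of such units appear in \citet{M14}. Our contribution is the choice of the linear system and of the baseline one, which lets these devices give the full bound with nothing in between.

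Section~\ref{sec:sml} fixes the notation for the sensorimotor loop. Section~\ref{sec:cheap} sets up and solves the linear system. Section~\ref{sec:crbm} deduces the theorem and compares the proof with earlier ones, and Section~\ref{sec:conclusions} concludes. The Appendix proves a supplementary bound on the weights, which is not needed for the theorem.

\section{Behaviors in the Sensorimotor Loop}
\label{sec:sml}

We work in the setting of \citet{Cheap}. The world states form a measurable space $\Wscr$, and the sensor and actuator states form finite sets $\Sscr$ and $\Ascr$. The embodiment consists of two fixed Markov kernels, the sensor $\beta(w;s)$ and the world dynamics $\alpha(w,a;dw')$. A \emph{policy} is a row-stochastic matrix $\pi\in\R^{\Sscr\times\Ascr}$, and $\Delta^\Sscr_\Ascr$ is the set of all policies. Under $\pi$, the world state is a Markov chain with kernel
\[
\PP^\pi(w;dw')=\sum_{s\in\Sscr}\sum_{a\in\Ascr}\beta(w;s)\,\pi(s;a)\,\alpha(w,a;dw').
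\]

Fix a non-empty set $\Wcal\subseteq\Wscr$ of world states of interest, possibly all of $\Wscr$. Let $\Scal$ be the set of sensor states $s$ with $\beta(w;s)>0$ for some $w\in\Wcal$. The \emph{behavior} $\psi^\Scal(\pi)$ is the restriction of $\PP^\pi$ to $w\in\Wcal$. The \emph{embodied behavior dimension} $d=d^\Scal$ is the dimension of the convex set $\psi^\Scal(\Delta^\Sscr_\Ascr)$.

\begin{definition}
A set of policies $\Mcal$ is an \emph{embodied universal approximator on $\Scal$} if its closure satisfies $\psi^\Scal(\overline{\Mcal})=\psi^\Scal(\Delta^\Sscr_\Ascr)$.
\end{definition}

Since the behaviors span an affine space of dimension $d$, some $d$ of the numbers $\PP^\pi(w;\mathsf{W}')$, with $w\in\Wcal$ and $\mathsf{W}'\subseteq\Wscr$ measurable, serve as coordinates for them. Each of these numbers is linear in the rows of $\pi$ indexed by $\Scal$. Hence there is a linear map $E\colon\R^{\Sscr\times\Ascr}\to\R^d$, depending only on these rows, such that for all policies $\pi,\pi'$
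\begin{equation}
\label{eq:E}
\psi^\Scal(\pi)=\psi^\Scal(\pi')\quad\Longleftrightarrow\quad E\pi=E\pi'.
\end{equation}
This is the only property of the sensorimotor loop that the theorem requires.

\section{Cheap Representation by Unnormalized Policies}
\label{sec:cheap}

For an array $F\in\R^{\Sscr\times\Ascr}$ let $Z_s(F)=\sum_a F(s,a)$ denote the sum of row $s$. If $F$ is strictly positive, we write $[F]$ for the policy $F(s,a)/Z_s(F)$. Inequalities between arrays are meant entrywise.

\begin{lemma}
\label{lem:ones}
For every strictly positive policy $\pi$ there is an array $F\geq1$ with $E[F]=E\pi$ in which at most $|\Scal|+d-1$ entries differ from $1$.
\end{lemma}

\begin{proof}
Fix $s_0\in\Scal$ and consider the following $|\Scal|-1+d$ homogeneous linear equations in $F$:
\begin{equation}
\label{eq:system}
Z_s(F)=Z_{s_0}(F)\quad\text{for } s\in\Scal\setminus\{s_0\},
\qquad\qquad
EF=Z_{s_0}(F)\,E\pi .
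\end{equation}
Every solution $F\geq1$ satisfies $E[F]=EF/Z_{s_0}(F)=E\pi$. One such solution is $F=\pi/\min_{s,a}\pi(s;a)$.

Given a solution $F\geq 1$, let $T$ be the set of positions where $F>1$. If $|T|$ exceeds the number of equations, then \eqref{eq:system} has a non-zero solution $u$ that vanishes outside $T$. Changing its sign if necessary, we may assume that $u$ has a positive entry. Replace $F$ by $F-\lambda u$, with the largest $\lambda$ for which $F-\lambda u\geq1$. This is again a solution, and its set $T$ is strictly smaller. Repeat until $|T|\leq|\Scal|+d-1$.
\end{proof}

The count has a plain meaning. There are $|\Scal|-1$ equations that give the relevant rows a common normalizing constant, and $d$ equations that fix the behavior. The constant itself is left free, which saves one entry in comparison with sparse policies.

\begin{example}
\label{ex:mean}
Take a single sensor state and $\Ascr=\{0,1,2,3\}$, and let $E\pi$ be the mean action, so that $d=1$. A policy with mean $5/2$ needs at least two non-zero entries. The array $F=(1,1,1,9)$ attains this mean with only one entry different from $1$.
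\end{example}

\section{Application to Conditional Restricted Boltzmann Machines}
\label{sec:crbm}

\subsection{Definitions}

From now on $\Sscr=\{0,1\}^k$ and $\Ascr=\{0,1\}^n$.

\begin{definition}
The CRBM model $\RBM^k_{n,m}$ with $m$ hidden units consists of the policies $[G]$ with
\begin{equation}
\label{eq:crbm}
G(s,a)=\sum_{z\in\{0,1\}^m}e^{z^\top Vs+z^\top Wa+b^\top a+c^\top z}
=e^{b^\top a}\prod_{j=1}^m\bigl(1+e^{V_js+W_ja+c_j}\bigr).
\end{equation}
The parameters are the interaction weights $V\in\R^{m\times k}$ and $W\in\R^{m\times n}$, with rows $V_j$ and $W_j$, the output biases $b\in\R^n$, and the hidden biases $c\in\R^m$.
\end{definition}

Thus each hidden unit contributes a factor $1+e^{\ell(x)}$, where $\ell$ is an arbitrary affine function of $x=(s,a)\in\{0,1\}^{k+n}$. A unit with $\ell=0$ has no effect on the policy.

\subsection{Embodied Universal Approximation}

\begin{theorem}[\citealp{Cheap}]
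\label{thm:main}
If $m\geq|\Scal|+d^\Scal-1$, then $\RBM^k_{n,m}$ is an embodied universal approximator on $\Scal$.
\end{theorem}

\begin{proof}
Let $\pi$ be a strictly positive policy, and take $F$ from Lemma~\ref{lem:ones}. For $\tau>0$ put
\begin{equation}
\label{eq:product}
F_\tau(x)=\prod_{v\colon F(v)>1}\Bigl(1+\bigl(F(v)-1\bigr)\,e^{-\tau h(x,v)}\Bigr),
\end{equation}
where $h(x,v)=\sum_i(x_i+v_i-2x_iv_i)$ is the Hamming distance. There are at most $m$ factors and $h$ is affine in $x$, so $[F_\tau]\in\RBM^k_{n,m}$. The factor indexed by $v$ equals $F(v)$ at $x=v$, and elsewhere it tends to $1$ as $\tau\to\infty$. Hence $F_\tau\to F$, and $[F]$ lies in the closure of the model.

The compact set $E\bigl(\overline{\RBM^k_{n,m}}\bigr)$ therefore contains $E[F]=E\pi$ for every strictly positive $\pi$. These policies are dense, so it contains $E\pi$ for every policy $\pi$. By \eqref{eq:E}, this is the claim.
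\end{proof}

The network \eqref{eq:product} has no output biases. The hidden unit indexed by $v$ has interaction weights $\tau(2v_i-1)=\pm\tau$ and bias $\log(F(v)-1)-\tau\sum_iv_i$. So the theorem holds for a smaller class of networks than originally stated. In fact, for a given accuracy, one value of $\tau$ serves all embodiments and all behaviors.

\begin{proposition}
\label{prop:weights}
Let $0<\varepsilon<1$ and $\tau=\log(2^{k+n}/\varepsilon^2)$. For every policy $\pi$ there is a CRBM with at most $|\Scal|+d^\Scal-1$ hidden units, zero output biases, and all interaction weights in $\{-\tau,\tau\}$, whose policy $\rho$ satisfies
\[
|\PP^\rho(w;\mathsf{W}')-\PP^\pi(w;\mathsf{W}')|\leq2\varepsilon
\quad\text{for all $w\in\Wcal$ and all measurable $\mathsf{W}'\subseteq\Wscr$}.
\]
\end{proposition}

The estimate is carried out in Appendix~\ref{app:proofs}.

\subsection{Comparison with Earlier Proofs}

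Once its citation is unfolded, the proof of \citet{Cheap} has four steps.
\begin{enumerate}
\item A $d$-dimensional affine image of a polytope is covered by the images of its $d$-dimensional faces.
\item Policies in the $d$-dimensional faces of $\Delta^\Scal_\Ascr$ have at most $|\Scal|+d$ non-zero entries.
\item An RBM with $m$ hidden units approximates every joint distribution supported on $m+1$ points. \citet{MA} prove this by induction on $m$. Diverging visible biases produce the first point, and each further hidden unit moves mass to a new point.
\item Conditioning turns the approximation of joint distributions into an approximation of the relevant rows of the policy.
\end{enumerate}

That argument can be streamlined. Steps 1 and 2 can be replaced by an elimination like the one in Lemma~\ref{lem:ones}, and the induction in Step~3 by the product expansion of \citet[Theorem~3]{M14}. Even then, the sparse policy may have one more non-zero entry than there are hidden units, as in Example~\ref{ex:mean}. The extra point has to be supplied by a second mechanism, a product distribution that concentrates on it. All hidden units must then be rescaled to make up for the vanishing values of that distribution at the other points.

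In the present proof there is no extra point. The elimination leaves at most as many exceptional entries as there are hidden units, and all of them are treated alike. Each factor in \eqref{eq:product} depends on one entry of $F$ and has a finite limit. Since $F\geq 1$, normalization is continuous at $F$ in every row. Faces, joint distributions, and visible biases do not enter.

\section{Conclusions}
\label{sec:conclusions}

The number $|\Scal|+d-1$ in the embodied universal approximation theorem is the number of equations in the linear system \eqref{eq:system}. Solving this system above the baseline one gives an array that a CRBM approximates with one hidden unit per exceptional entry. This proves the theorem of \citet{Cheap} in full generality from a dimension count and an explicit product. We have not lowered the number of hidden units, but the resulting controllers are cheaper to specify: apart from a common scale, each hidden unit stores one sensor-actuator pair and one real number.

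\appendix

\section{Technical Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Run the proof of Lemma~\ref{lem:ones} for the policy $\pi'=(1-\varepsilon)\pi+\varepsilon2^{-n}$. The entries of the initial array sum to $2^k/\min\pi'\leq2^{k+n}/\varepsilon$. At each step choose the sign of $u$ so that its entries have a non-negative sum. Then $u$ has a positive entry, as required, and the sum of the entries of $F$ does not increase. The final array therefore satisfies $e^{-\tau}\sum_vF(v)\leq\varepsilon$.

Since $h(x,v)\geq1$ for $v\neq x$, formula \eqref{eq:product} and the inequality $1+y\leq e^y$ give
\[
F(x)\;\leq\;F_\tau(x)\;\leq\;F(x)\exp\Bigl(e^{-\tau}\sum_vF(v)\Bigr)\;\leq\;e^{\varepsilon}F(x).
\]
Thus $\rho=[F_\tau]$ satisfies $\rho\geq e^{-\varepsilon}[F]\geq(1-\varepsilon)[F]$.

If two policies satisfy $\rho_1\geq(1-\varepsilon)\rho_2$, then $\rho_1=(1-\varepsilon)\rho_2+\varepsilon\rho_3$ for some policy $\rho_3$, so the transition probabilities of $\rho_1$ and $\rho_2$ differ by at most $\varepsilon$. Apply this to the pairs $(\rho,[F])$ and $(\pi',\pi)$. As $[F]$ and $\pi'$ have the same behavior, the total error is at most $2\varepsilon$.
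\end{proof}

\end{document}
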